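# AN ELEMENTARY PROOF OF THE ORACLE INEQUALITY FOR WARPED KERNEL ESTIMATORS, WITH A NECESSARY BOUNDARY CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chagny (2012) stated an oracle inequality for warped kernel estimators with a Goldenshluger–Lepski bandwidth, in four models of regression and censored data. The proof uses Talagrand's inequality. We give a self-contained proof under the same assumptions: a known warping function, a bounded target, and the same conditions on the kernel, the bandwidths and the noise moments. Concentration is obtained in a few lines from the increments of $\sqrt{1+\|x\|^2}$, and one computation covers all four models. The original proof also uses a symmetry of the auxiliary estimators, which can fail at the boundary. When it holds, we obtain the original inequality. In general, we obtain it with an explicit commutator term, or, for untruncated auxiliary estimators, with the bias measured on the whole line. A counterexample shows that the inequality is false without a correction.

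**Keywords:** Adaptive estimator. Bandwidth selection. Censored data. Martingale. Warped kernel.

**AMS Subject Classification 2020:** 62G05; 62G08; 62N02; 60E15.

## 1. Introduction

### 1.1. Motivation

A warped kernel estimator recovers a function $s$ from $n$ independent copies of a pair $(X,Y)$ by smoothing a response $\theta=\theta(Y)$ against a transformed design $U=\phi(X)$. The idea goes back to Yang (1981) and Stute (1984). Chagny (2012) selects the bandwidth by the method of Goldenshluger and Lepski (2011). The main result there, Theorem 1, reads
$$
\mathbb E\|\hat s-s\|_{\phi'}^2\le \min_{h\in\mathcal H_n}\Big\{c_1\|s-s_h\|_{\phi'}^2+c_2\frac{\mathbb E[\theta^2]\|K\|^2}{nh}\Big\}+\frac{c_3}{n},\tag{1}
$$
in notation recalled in Section 2. All our references to this work concern its July 2012 version.

The difficulty is to control the stochastic error at all bandwidths at once, without a logarithmic loss. The proofs of such bounds known to us import a substantial concentration theorem. Chagny (2012) uses Talagrand's inequality in the form of Klein and Rio (2005). For densities, Goldenshluger and Lepski (2011) use their uniform bounds on norms of empirical processes, and Lacour and Massart (2016) use Talagrand's inequality. The alternative rule of Lacour, Massart and Rivoirard (2017) requires an exponential inequality for $U$-statistics. In regression, Comte and Marie (2020, Theorem 3.2) give a close analogue of (1) on the whole line, under a sixth moment and with remainder $(\log n)^2/n$.

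Our aim is a proof that imports no concentration theorem. We also correct the statement, since (1) is false in the generality in which it is printed (Proposition 1).

### 1.2. The four examples

The variable $X$ has a density and takes values in an interval $\mathcal X$. We write $F_W$ and $f_W$ for the distribution function and the density of a variable $W$.

| Example | Model | Target $s$ | $\theta$ | $\phi(x)$ |
|---|---|---|---|---|
| E1: additive regression | $Y=s(X)+\varepsilon$ | $s$ | $Y$ | $F_X(x)$ |
| E2: multiplicative regression | $Y^2=s(X)\varepsilon^2$ | $s$ | $Y^2$ | $F_X(x)$ |
| E3: current status data | $Y=\mathbf 1_{Z\le X}$ | $F_Z$ | $Y$ | $F_X(x)$ |
| E4: right censoring | $X=Z\wedge C$, $Y=\mathbf 1_{Z\le C}$ | $f_Z/(1-F_Z)$ | $Y$ | $\int_0^x(1-F_X)$ |

In E1 and E2, $\varepsilon$ is centered and independent of $X$, with $\mathbb E\varepsilon^2=1$ in E2. In E3, $Z$ is independent of $X$. In E1–E3, $f_X>0$ on $\mathcal X$. In E4, $Z$ and $C$ are independent and nonnegative, and $F_Z,F_C<1$ on $\mathcal X=\mathbb R_+$. As in the original theorem, $\phi$ is known.

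### 1.3. The method

The stochastic error is the norm of a sum $S_n$ of independent vectors in $L^2$. By concavity of the square root, each increment of $\sqrt{1+\|S_i\|^2}$ is at most a projection of the new summand, in a direction determined by the past, plus a quadratic term. The scalar Chernoff method then applies. The variance in any one direction is smaller than the total variance bound by a factor of order $h$. This produces the factor $e^{-c/h}$ needed to sum over bandwidths.

The reduction of a norm to a scalar martingale is not ours. Juditsky and Nemirovski (2008) use a smoothed norm for this purpose, and Rakhlin and Sridharan (2015) use regret bounds for gradient descent. The scalar step is the classical one of Freedman (1975).

Nor is the resulting inequality, Lemma 3, new up to constants. It follows from Talagrand's inequality. Janz (2026, Proposition 4.6) obtains a martingale bound of the same kind from a supermartingale involving a Fredholm determinant. The bounds of Pinelis (1994), which use only the total variance, do not give the factor $e^{-c/h}$.

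Our point is that the short argument above is all that the oracle inequality needs. It removes Talagrand's inequality, the passage to a countable empirical process, the separation of signal from noise, and the separate concentration arguments for the four models. The comparison of estimators in Section 6.2 follows Goldenshluger and Lepski (2011). Truncation of the response is standard, and Chagny (2012) truncates the noise in a similar way.

### 1.4. Organization of the paper

Section 2 defines the estimators and Section 3 states the risk bounds. Section 4 presents the counterexample, and Section 5 treats conditional densities. The proofs are in Section 6, and that of the main theorem is complete at the end of Section 6.3.

## 2. The method of estimation

### 2.1. Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\mathbb R)$, and $\|\cdot\|_D$ for the norm of $L^2(D)$. Let $I=\phi(\mathcal X)$ and $\|f\|_{\phi'}^2=\int_{\mathcal X}f^2\phi'$, so that $\|f\circ\phi\|_{\phi'}=\|f\|_I$. Set $g=s\circ\phi^{-1}$ on $I$ and $g=0$ elsewhere.

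The kernel is any $K\in L^1(\mathbb R)\cap L^2(\mathbb R)$ with $\int K=1$. Put $L=\int|K|\ge1$ and $K_h=K(\cdot/h)/h$. The proof of the main theorem uses only
$$
\|K_h\|^2=\|K\|^2/h,\qquad \|K_h\star f\|\le L\|f\|.\tag{2}
$$
The second relation is Young's inequality. It also holds for the reflected kernel $\check K_h(u)=K_h(-u)$.

### 2.2. Collection of warped kernel estimators

Let $\mathcal H_n$ be a finite set of positive bandwidths. For $h\in\mathcal H_n$, define on $\mathbb R$
$$
\hat g_h=\frac1n\sum_{i=1}^n\theta_iK_h(\cdot-U_i),\qquad g_h=K_h\star g,
$$
and set $s_h=g_h\circ\phi$. Fix $\sigma>0$ with $\sigma^2\ge\mathbb E\theta^2$, and put
$$
v_h=\frac{\sigma^2\|K\|^2}{nh}.
$$
This covers both choices in Chagny (2012): $\sigma^2=\mathbb E\theta^2$, and the alternative $\sigma=1$ in E3 and E4.

### 2.3. Bandwidth selection

Let $J$ be either $I$ or $\mathbb R$, and let $\kappa\ge5$. Define
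$$
\hat g_{h,k}=K_k\star(\hat g_h\mathbf 1_J),\qquad V(h)=\kappa(1+L^2)v_h,
$$
$$
A(h)=\max_{k\in\mathcal H_n}\big(\|\hat g_{h,k}-\hat g_k\|_I^2-V(k)\big)_+,
$$
$$
\hat h\in\operatorname*{arg\,min}_{h\in\mathcal H_n}\{A(h)+V(h)\},\qquad \hat s=\hat g_{\hat h}\circ\phi .
$$
The choice $J=I$ is the definition in Section 2.3 of Chagny (2012). The choice $J=\mathbb R$ is the one computed in Section 4.1 there. That paper leaves $\kappa$ to its proof, which requires $\kappa>6$.

Finally, put
$$
g_{h,k}=K_k\star(g_h\mathbf 1_J),\qquad \omega(h)=\max_{k\in\mathcal H_n}\|g_{h,k}-g_{k,h}\|_I .
$$

## 3. Theoretical results

### 3.1. Assumptions

The assumptions are those of the original theorem.

**Assumption $(B_\alpha)$.** There are $\alpha>0$, $k_0$ and a function $C_0$, all independent of $n$, such that
$$
\text{(i)}\ \sum_{h\in\mathcal H_n}e^{-c/h}\le C_0(c)\ \text{ for all }c>0,\qquad\text{(ii)}\ \sum_{h\in\mathcal H_n}\frac1h\le k_0n^\alpha .
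$$

**Assumption $(M)$.** The function $s$ is bounded. In E1, $\mathbb E|\varepsilon|^{2+p}<\infty$ for some $p>2\alpha$. In E2, $\mathbb E|\varepsilon|^{4+p}<\infty$ for some $p>4\alpha$.

The models enter only through the following consequence, checked in Section 6.1. There are finite constants $m,\mu>0$ and $q>2\alpha$ such that, for all $f\in L^2(\mathbb R)$,
$$
\mathbb E[\theta f(U)]=\langle g,f\rangle,\qquad \mathbb E[\theta^2f(U)^2]\le m\|f\|^2,\qquad \mathbb E|\theta|^{2+q}\le\mu .\tag{3}
$$

### 3.2. Risk bounds

**Theorem 1.** *In Examples E1–E4, assume $(B_\alpha)$ and $(M)$. For either choice of $J$, every $\kappa\ge5$ and every $n\ge1$,*
$$
\mathbb E\|\hat s-s\|_{\phi'}^2\le\min_{h\in\mathcal H_n}\Big\{c_1\|g-g_h\|_J^2+c_2\frac{\sigma^2\|K\|^2}{nh}+4\omega(h)^2\Big\}+\frac{c_3}{n}.\tag{4}
$$
*Here $c_1=1300L^4$ and $c_2=c_1(1+\kappa(1+L^2))$. The constant $c_3$ depends only on $L$, $\|K\|$, $\sigma$, $m$, $\mu$, $q$ and the constants in $(B_\alpha)$.*

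- **About the case $J=I$.** The bias term is exactly $\|s-s_h\|_{\phi'}^2$. The original proof uses the identity $\hat g_{h,k}=\hat g_{k,h}$ on $I$. Indeed, its Section 6.2 bounds $\|\hat g_{h,\hat h}-\hat g_h\|_I^2$ by $A(\hat h)+V(h)$, whereas the definition of $A$ gives this bound for $\|\hat g_{\hat h,h}-\hat g_h\|_I^2$. Whenever the identity holds, taking expectations gives $\omega=0$, and **(4) with $\sigma^2=\mathbb E\theta^2$ is exactly (1)**. This happens, for example, if $K$ is supported in $[0,\infty)$ or in $(-\infty,0]$. In that case $K_k(u-y)K_h(y-x)\ne0$ forces $y$ to lie between $x$ and $u$, so the indicator has no effect for $x,u\in I$. Goldenshluger and Lepski (2011, Section 2.6) already impose commutativity in their general method.

- **About the case $J=\mathbb R$.** Convolution commutes, so $\omega=0$ for every kernel. We obtain (1) with the bias $\|g-g_h\|^2$ measured on the whole line.

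- **About the constants.** For a numerical $\kappa$, the constants $c_1$ and $c_2$ depend only on $L$, as in the original statement. In E1 and E2, $c_3$ depends on $s$ and $\varepsilon$ through the same quantities as there. In E3 and E4 with $\sigma=1$, the value used in the original proof, $c_3$ depends on the distribution only through $\|s\|_\infty$. If one takes $\sigma^2=\mathbb E\theta^2$ in these two examples, our $c_3$ also depends on that number.

The usual rate follows. Let $\beta>0$, and let $l$ be the largest integer smaller than $\beta$. The Nikol'skii class $\mathcal N_2(\beta,\Lambda)$ consists of the functions on $\mathbb R$ whose $l$-th weak derivative satisfies $\|f^{(l)}(\cdot+x)-f^{(l)}\|\le\Lambda|x|^{\beta-l}$ for all $x$.

**Corollary 1.** *In Theorem 1, suppose that $\omega=0$, as holds for $J=\mathbb R$, and that $g\in\mathcal N_2(\beta,\Lambda)$. Suppose that $\int|z|^\beta|K(z)|\,dz<\infty$ and $\int z^jK(z)\,dz=0$ for $1\le j\le l$. If $\mathcal H_n$ contains a bandwidth of order $n^{-1/(2\beta+1)}$, then*
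$$
\mathbb E\|\hat s-s\|_{\phi'}^2=O\big(n^{-2\beta/(2\beta+1)}\big).
$$

Corollary 1 of Chagny (2012) also places its smoothness assumption on the extension of $g$ by zero. Its Hölder condition in E1–E3 implies ours, because $g$ is then supported in $[0,1]$.

## 4. Illustration: a correction is necessary

**Proposition 1.** *There are a bounded, compactly supported kernel, an instance of E1 and a set of two bandwidths, all independent of $n$ and satisfying $(B_\alpha)$ and $(M)$, with the following property. One of the bandwidths satisfies $s_h=s$, and yet, for both choices of $J$ and every $\kappa\ge5$,*
$$
\liminf_{n\to\infty}\mathbb E\|\hat s-s\|_{\phi'}^2\ge 3/20 .
$$

In this example the right-hand side of (1) is $O(1/n)$, whatever the constants. Hence $\omega$ cannot be deleted from (4) when $J=I$, and the bias cannot be restricted to $I$ when $J=\mathbb R$. The kernel is built for the purpose. We do not decide whether (1) holds for particular two-sided kernels, such as the Gaussian one.

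## 5. Extension to a conditional density

Suppose that $f_X>0$ on $\mathcal X$, and that $Y$ takes values in a Borel set $B$ and has conditional density $\pi(x,\cdot)$ given $X=x$. Set
$$
U=(F_X(X),Y),\qquad\theta=\sigma=1,\qquad I=(0,1)\times B.
$$
Then $U$ has density $g(u,y)=\pi(F_X^{-1}(u),y)$ on $I$ and $g=0$ elsewhere. For $h=(h_1,h_2)$, let $K_h=K^{(1)}_{h_1}\otimes K^{(2)}_{h_2}$, where both kernels are as in Section 2.1. Define $\hat h$ as before, with $J\in\{I,\mathbb R^2\}$ and with $h_1h_2$ in place of the scalar $h$ in $v_h$. Put $\hat\pi(x,y)=\hat g_{\hat h}(F_X(x),y)$.

**Theorem 2.** *Suppose that $\pi$ is bounded and that $(B_\alpha)$ holds with $h_1h_2$ in place of $h$. Then $\mathbb E\int_{\mathcal X\times B}(\hat\pi-\pi)^2f_X(x)\,dx\,dy$ is at most the right-hand side of (4), with $nh_1h_2$ in place of $nh$.*

This is Theorem 2 of Chagny (2012), with the same boundary correction.

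## 6. Proofs

We first prove the only concentration bound that we need.

**Lemma 3.** *Let $x_1,\dots,x_n$ be i.i.d. centered vectors in a separable real Hilbert space. Suppose that, for some $0<b\le1$ and $\rho>0$,*
$$
\|x_1\|\le b,\qquad n\,\mathbb E\|x_1\|^2\le1,\qquad n\,\mathbb E\langle x_1,f\rangle^2\le\rho\|f\|^2\quad\text{for all }f.
$$
*Then*
$$
\mathbb E\big(\|x_1+\dots+x_n\|-3\big)_+^2\le25\big(e^{-1/(5\rho)}+e^{-1/(5b)}\big).
$$

*Proof.* We may assume $\rho\le1$, since the second hypothesis implies the third with $\rho=1$. Let $\lambda=1/(5\max(\rho,b))$, so that $\lambda\ge1/5$. Put $S_i=x_1+\dots+x_i$ and $R_i=\sqrt{1+\|S_i\|^2}$, with $S_0=0$. Since $R_{i-1}\ge1$,
$$
R_i-R_{i-1}\le\frac{R_i^2-R_{i-1}^2}{2R_{i-1}}\le D_i:=\Big\langle x_i,\frac{S_{i-1}}{R_{i-1}}\Big\rangle+\frac{\|x_i\|^2}{2}.
$$
Thus $\|S_n\|\le1+\sum_iD_i$.

The vector $S_{i-1}/R_{i-1}$ has norm at most $1$ and is determined by $x_1,\dots,x_{i-1}$. Write $\mathbb E_{i-1}$ for expectation given these variables. Then
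$$
\lambda D_i\le\tfrac32\lambda b\le1,\qquad \mathbb E_{i-1}D_i\le\frac1{2n},\qquad\mathbb E_{i-1}D_i^2\le\frac{2\rho+b^2/2}{n}\le\frac1{2\lambda n}.
$$
As $e^y\le1+y+y^2$ for $y\le1$, we get $\mathbb E_{i-1}e^{\lambda D_i}\le1+\lambda/n\le e^{\lambda/n}$. Successive conditioning gives $\mathbb Ee^{\lambda\|S_n\|}\le e^{2\lambda}$. Finally, $y_+^2\le e^y$ for all real $y$, so
$$
\mathbb E(\|S_n\|-3)_+^2\le\lambda^{-2}\,\mathbb Ee^{\lambda(\|S_n\|-3)}\le25e^{-\lambda}.\qquad\square
$$

### 6.1. Proof of (3)

In E1–E3, $U$ is uniform on $(0,1)$ and $\mathbb E[\theta\mid X]=s(X)=g(U)$. Moreover $\mathbb E[\theta^2\mid X]$ is at most $\|s\|_\infty^2+\mathbb E\varepsilon^2$ in E1, $\|s\|_\infty^2\mathbb E\varepsilon^4$ in E2, and $\|s\|_\infty$ in E3. This gives the first two relations.

In E4, $\phi'=(1-F_Z)(1-F_C)$. Hence, for $f\ge0$,
$$
\mathbb E[\theta f(U)]=\int_0^\infty(f\circ\phi)\,f_Z\,(1-F_C)=\int_0^\infty(f\circ\phi)\,s\,\phi'=\int fg .
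$$
In particular $\int g\le1$, so the bounded nonnegative function $g$ belongs to $L^2$. Since $\theta^2=\theta$, the first two relations follow for any $m\ge\|s\|_\infty$.

For the last relation, take $q=p$ in E1, $q=p/2$ in E2, and $q=2\alpha+1$, $\mu=1$ in E3 and E4. $\square$

### 6.2. Proof of Theorem 1

Let $\zeta_h=\hat g_h-g_h$. By (2) and (3), $\zeta_h$ is centered and $\mathbb E\|\zeta_h\|^2\le v_h$. Define
$$
\Delta=\max_{k\in\mathcal H_n}\big(\|\zeta_k\|-3\sqrt{v_k}\big)_+ .
$$
Fix $h\in\mathcal H_n$, and set $d=\|\hat g_h-g\|_J$ and $M=\sqrt{A(h)+V(h)}$.

Since $g\mathbf 1_J=g$, we have $\hat g_{h,k}-\hat g_k=K_k\star((\hat g_h-g)\mathbf 1_J)-\zeta_k$ for every $k$. By (2) and the Cauchy–Schwarz inequality,
$$
\|\hat g_{h,k}-\hat g_k\|_I^2\le\big(Ld+\Delta+3\sqrt{v_k}\big)^2\le10(Ld+\Delta)^2+10v_k .
$$
As $V(k)\ge10v_k$, it follows that
$$
M^2\le20L^2d^2+20\Delta^2+V(h).\tag{5}
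$$

Next, $A(\hat h)+V(\hat h)\le M^2$ by the definition of $\hat h$. Therefore
$$
\|\hat g_{\hat h}-\hat g_{h,\hat h}\|_I+\|\hat g_{\hat h,h}-\hat g_h\|_I\le\sqrt{A(h)+V(\hat h)}+\sqrt{A(\hat h)+V(h)}\le2M .
$$
Also, $3\sqrt{v_k}\le\sqrt{V(k)}\le M$ for $k\in\{h,\hat h\}$, so
$$
\|\hat g_{h,\hat h}-\hat g_{\hat h,h}\|_I\le\omega(h)+L\|\zeta_h\|+L\|\zeta_{\hat h}\|\le\omega(h)+2L(M+\Delta).
$$
Adding these two bounds and $\|\hat g_h-g\|_I\le d$ gives
$$
\|\hat s-s\|_{\phi'}=\|\hat g_{\hat h}-g\|_I\le\omega(h)+d+4LM+2L\Delta .
$$
We square and use (5):
$$
\|\hat s-s\|_{\phi'}^2\le4\omega(h)^2+1300L^4\big(d^2+V(h)+\Delta^2\big).
$$
Since $\mathbb Ed^2\le\|g-g_h\|_J^2+v_h$, the theorem follows, with $c_3=c_1C_*$, from the next lemma. $\square$

**Lemma 4.** *Under (3) and $(B_\alpha)$, we have $\mathbb E\Delta^2\le C_*/n$, where $C_*$ depends only on the quantities listed for $c_3$.*

### 6.3. Proof of Lemma 4

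Set
$$
b=n^{\alpha/q-1/2}\le1,\qquad\tau=\frac{\sigma n^{\alpha/q}}2,\qquad\gamma=\frac{mL^2}{\sigma^2\|K\|^2}.
$$
Fix $h\in\mathcal H_n$, and define the vectors of $L^2(\mathbb R)$
$$
y_i=\frac{\theta_i\mathbf 1_{|\theta_i|\le\tau}\,K_h(\cdot-U_i)}{n\sqrt{v_h}},\qquad x_i=y_i-\mathbb Ey_i .
$$
By (2), $\|y_i\|=|\theta_i|\mathbf 1_{|\theta_i|\le\tau}/(\sigma\sqrt n)\le b/2$. Hence $\|x_i\|\le b$ and $n\mathbb E\|x_i\|^2\le n\mathbb E\|y_i\|^2\le1$. By (3) and (2),
$$
n\,\mathbb E\langle x_i,f\rangle^2\le\frac{\mathbb E\big[\theta^2(\check K_h\star f)(U)^2\big]}{nv_h}\le\frac{mL^2\|f\|^2}{nv_h}=\gamma h\|f\|^2 .
$$
So Lemma 3 applies with $\rho=\gamma h$.

The remainder $r_h=\zeta_h-\sqrt{v_h}\sum_ix_i$ is the centered average of the vectors $\theta_i\mathbf 1_{|\theta_i|>\tau}K_h(\cdot-U_i)$. Thus
$$
\mathbb E\|r_h\|^2\le\frac{\|K\|^2}{nh}\,\mathbb E\big[\theta^2\mathbf 1_{|\theta|>\tau}\big]\le\frac{\|K\|^2}{nh}\,\mu\,(2/\sigma)^qn^{-\alpha}.
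$$
Now $(\|\zeta_h\|-3\sqrt{v_h})_+\le\sqrt{v_h}\,(\|\sum_ix_i\|-3)_++\|r_h\|$. Bounding the maximum by the sum, we obtain
$$
\mathbb E\Delta^2\le\frac{2\|K\|^2}{n}\sum_{h\in\mathcal H_n}\frac1h\Big\{25\sigma^2e^{-1/(5\gamma h)}+25\sigma^2e^{-1/(5b)}+\mu(2/\sigma)^qn^{-\alpha}\Big\}.
$$
For the first term, use $h^{-1}e^{-1/(5\gamma h)}\le10\gamma\, e^{-1/(10\gamma h)}$ and $(B_\alpha)$(i). For the other two, use $(B_\alpha)$(ii). The sum is then at most
$$
250\sigma^2\gamma\,C_0\Big(\frac1{10\gamma}\Big)+25\sigma^2k_0\sup_{j\ge1}j^\alpha e^{-j^{1/2-\alpha/q}/5}+k_0\mu(2/\sigma)^q .
$$
The supremum is finite because $q>2\alpha$. This proves Lemma 4 and completes the proof of Theorem 1. $\square$

### 6.4. Proof of Corollary 1

Taylor's formula with integral remainder and Minkowski's inequality give
$$
\Big\|g(\cdot-hz)-\sum_{j=0}^l\frac{(-hz)^j}{j!}g^{(j)}\Big\|\le\frac{\Lambda|hz|^\beta}{l!}.
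$$
Integrating against $K(z)\,dz$ removes the terms with $1\le j\le l$, so $\|g_h-g\|=O(h^\beta)$. Apply (4) with $h$ of order $n^{-1/(2\beta+1)}$. $\square$

### 6.5. Proof of Proposition 1

Let $X$ be uniform on $I=(0,1)$, so that $\phi$ is the identity, and let $\varepsilon=\pm1$ with equal probabilities. Take
$$
w(u)=\sin(4\pi u)\mathbf 1_{[1/2,1]}(u),\qquad s=g=1+w\ \text{ on }I,\qquad a=\tfrac1{16},\qquad\mathcal H_n=\{a,1\}.
$$
Both assumptions hold, and $\int w=0$, $\int w^2=1/4$.

Let $P$ be the $\frac14$-periodic function equal to $16$ on $[-a,a]$ and to $-14$ on $(a,3a)$. Its mean value is $1$. Put
$$
N=P\mathbf 1_{[-1,1]}+w'-\mathbf 1_{(1,2]},\qquad K^0(x)=aN(ax),\qquad\psi=\mathbf 1_{[0,1]}-\mathbf 1_{(1,2]},
$$
$$
K=K^0+t\,\psi(\cdot-1001)+t\,\psi(\cdot+1000).
$$
The number $t$ matters only for $J=\mathbb R$ and is chosen below. We have $\int K=\int N=1$, and $K^0$ is supported in $[-16,32]$. On $[-1,1]$, we have $K_1=1$ and $K_a=P+w'$.

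Let $T_hf$ be the restriction of $K_h\star(f\mathbf 1_I)$ to $I$. It involves $K_h$ only on $[-1,1]$, and
$$
T_1f=\int_If,\qquad T_a1=1+w,\qquad T_aw=0 .
$$
The second identity holds because $\int_{u-1}^u(P+w')=1+w(u)$ for $u\in I$. For the third, $P\star w=0$ because $w(x+\frac14)=-w(x)$ on $[\frac12,\frac34]$, while $w'\star w$ is supported in $[1,2]$.

Consequently $g_a=g$ and $g_1=1$ on $I$. The estimator $\hat g_1$ is constant on $I$, so $\|\hat g_1-g\|_I^2\ge1/4$. It remains to show that $\liminf_n\mathbb P(\hat h=1)\ge3/5$.

**The case $J=I$.** On $I$ we have $\hat g_{1,1}=\hat g_1$. Since $T_ag_1=g_a$, we also have $\hat g_{1,a}-\hat g_a=T_a\zeta_1-\zeta_a$ there. Hence
$$
\mathbb E\|\hat g_{1,a}-\hat g_a\|_I^2\le2L^2v_1+2v_a\le2V(a)/\kappa .
$$
By Markov's inequality, $A(1)=0$ with probability at least $3/5$. On this event $\hat h=1$, because $V(1)<V(a)$.

**The case $J=\mathbb R$.** For fixed $t$, we have $\mathbb E\|\zeta_h\|^2\le v_h\to0$. Therefore $A(h)+V(h)$ converges in probability to
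$$
A_\infty(h)=\max_{k\in\{a,1\}}\|K_k\star K_h\star g-g_k\|_I^2 .
$$
This quantity involves $K_k\star K_h$ only on $[-1,1]$, and the restriction of $g_k$ to $I$ does not depend on $t$.

Let $\chi=(\psi\star\psi)(\cdot-1)$. It is supported in $[1,5]$ and positive on $(1,2]$. Comparing supports shows that $K\star K_a$ does not depend on $t$ on $[-1,1]$, and that
$$
K\star K=K^0\star K^0+2t^2\chi\quad\text{on }[-16,16].
$$
It follows that $A_\infty(1)$ does not depend on $t$. By scaling, $K_a\star K_a=N\star N+2t^2\chi_a$ on $[-1,1]$, where $\chi_a=\chi(\cdot/a)/a$. The function $\chi_a\star g$ is positive on $(a,2a)$, so $A_\infty(a)\to\infty$ as $t\to\infty$. Fix $t$ such that $A_\infty(a)>A_\infty(1)$. Then $\mathbb P(\hat h=1)\to1$. $\square$

### 6.6. Proof of Theorem 2

In $L^2(\mathbb R^2)$, (2) holds with $\|K_h\|^2=\|K\|^2/(h_1h_2)$. Since $g$ is the density of $U$, (3) holds with $m=\|\pi\|_\infty$, $\mu=1$ and $q=2\alpha+1$. The loss equals $\|\hat g_{\hat h}-g\|_I^2$. Sections 6.2 and 6.3 use only these facts and $(B_\alpha)$, so they apply with $h_1h_2$ in place of the scalar $h$. $\square$
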